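# On the Soundness of Graph-Based Barrier Functions without Path-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based barrier functions certify the safety of a discrete-time switched system through inequalities indexed by a labeled graph. Anand, Jungers, Zamani and Allgöwer showed that the graph must be path-complete, using counterexamples whose dimension depends on the graph. We ask what remains necessary when the state dimension $n$ and the template of the functions are fixed first. Call a graph *sound* if its certificates in the template imply safety under arbitrary switching, for all dynamics on all subsets of $\mathbb R^n$. For at least two modes and a template that is a vector space, we prove that soundness requires path-completeness exactly when the space is infinite-dimensional. If it has finite dimension $d\ge2$, then any given switching sequence that is not eventually periodic with a period less than $d$ is rejected by some sound graph. The bound on the period is sharp for affine functions. For polynomials of degree at most $D$, the smallest sound graph that is not path-complete has $\Theta(n\log(D+1))$ nodes. Finally, such graphs can succeed where all path-complete graphs fail. For each $n\ge3000$, we give a polytopic specification and an open set of stable two-mode linear systems that have quadratic certificates on a sound graph with fewer than $144n$ nodes, but on no path-complete graph of any size.

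## 1. Introduction

Many engineered systems alternate between several operating modes, for instance because a communication link fails or a supervisor changes the control law. Switched systems are a standard model for this behavior [1]. When the switching cannot be predicted, a guarantee has to cover every sequence of modes.

A basic guarantee is safety: no trajectory from a given initial set may enter a given unsafe set. Barrier functions [2] establish it without computing trajectories. Such a function separates the two sets by its sign and does not increase along the dynamics. In computations it is sought in a *template*, such as the polynomials of a prescribed degree.

**Related Literature.** Path-complete Lyapunov functions [3] organize several functions along a labeled graph in which every switching sequence labels a path. Anand, Jungers, Zamani and Allgöwer brought this idea to barrier functions [4], [5]. Work on comparing and designing the graphs, such as [6]–[8], takes place among graphs that accept all admissible sequences.

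Two necessity theorems support this restriction. A graph that is not path-complete yields a false stability certificate for some system [9, Theorem 3], and a false safety certificate for some system [5, Theorem 4.1]. Both proofs take a rejected word of length $k$ and build a system of dimension $k+1$. Thus the state space, and with it the template, is chosen after the graph. In a verification problem the order is reversed, since the dimension is given and the graph is a design choice. To our knowledge, necessity has not been examined for a fixed finite-dimensional template.

**Contributions.** We consider discrete-time systems with at least two modes. A graph is called sound for a template on $\mathbb R^n$ if its certificates are valid for all dynamics and all state sets in $\mathbb R^n$. We obtain three results.

First, we study which switching sequences a sound graph has to accept when the template is a vector space of dimension $d\ge2$. If $d=\infty$, it has to accept all of them. If $d<\infty$, it may already reject a word of length $d+1$. It may also be chosen to reject any given sequence that is not eventually periodic with a period less than $d$. Its certificates still prove safety along the rejected sequences.

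Second, for polynomials of degree at most $D$, we determine up to an absolute constant factor the number of nodes at which soundness and path-completeness begin to differ. It is $n\log(D+1)$. For quadratics this is linear in $n$, although the template has dimension of order $n^2$.

Third, we use this difference to show that path-completeness is a source of conservatism. For $n\ge3000$, one sound graph certifies linear systems by quadratic functions although no path-complete graph can do so. Hence, for this template, the path-complete graphs do not exhaust the power of graph-based safety conditions.

These results are consistent with [5] and [9], where the quantifiers come in the other order. Several of our ingredients are classical. Lemma 3.2 is a variant of the usual bound on the VC dimension of a vector space [10]. The spliced words in Section 3 resemble fooling sets for automata [11]. Tracking sets of nodes is the subset construction, which is used for Lyapunov functions in [6]. Graphs whose shortest rejected word is exponentially long are known [12], [13], and the one we build is merely adapted to the needs of Section 5.

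**Outline.** Section 2 defines soundness. Section 3 treats the required switching sequences, and Section 4 the size of sound graphs. Section 5 gives the comparison with path-complete graphs. Section 6 contains two case studies, and Section 7 discusses open questions.

## 2. Notations and Problem Statement

### 2.1. Notations

We write $x[i]$ for the entries of a vector, $\mathbf e_i$ for the canonical basis vectors, and $\|\cdot\|$ for the Euclidean and spectral norms. The space of polynomials on $\mathbb R^n$ of degree at most $D$ is $\mathcal P_{n,D}$, where $n,D\ge1$.

The alphabet is $\Sigma=\{1,\dots,m\}$ with $m\ge2$. Words and sequences are indexed from $0$. The length of $w$ is $|w|$, and $w[i,j)=w_i\cdots w_{j-1}$ is a *factor* of $w$. Powers of words denote repetition, and $z^\omega=zzz\cdots$. A word or sequence has *period* $p\ge1$ if any two of its letters at distance $p$ agree.

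A *graph* is a pair $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V$ finite and nonempty and $\mathcal E\subseteq\mathcal V\times\Sigma\times\mathcal V$. For $U\subseteq\mathcal V$, let $\delta(U,w)$ be the set of endpoints of the paths that start in $U$ and have label $w$. The graph *accepts* a word or sequence that labels some path, and *rejects* it otherwise. By König's lemma, a rejected sequence has a rejected prefix. The graph is *path-complete* if it accepts every word.

### 2.2. Problem Definition

Consider the switched system
$$
x(t+1)=f_{\sigma_t}(x(t)),\qquad f_\sigma:X\to X,\quad X\subseteq\mathbb R^n, \tag{2.1}
$$
with switching sequence $\boldsymbol\sigma=\sigma_0\sigma_1\cdots$. No regularity is assumed. For $X_0,X_u\subseteq X$, the system satisfies $\mathrm{Safe}(X_0,X_u)$ if no trajectory from $X_0$ meets $X_u$, under any switching sequence.

**Definition 2.1 (Graph-Based Barrier Function [5]).** Functions $\{B_v,\ v\in\mathcal V\}$ are *admissible* for $\mathcal G$, the system and the specification if
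$$
\begin{aligned}
&B_v(x)\le0 && \forall x\in X_0,\ v\in\mathcal V,\\
&B_v(x)>0 && \forall x\in X_u,\ v\in\mathcal V,\\
&B_{v'}(f_\sigma(x))\le B_v(x) && \forall x\in X,\ (v,\sigma,v')\in\mathcal E.
\end{aligned} \tag{2.2}
$$

**Definition 2.2 (Soundness).** A *template* $\mathcal B$ is a set of functions $\mathbb R^n\to\mathbb R$. A graph is *sound for* $\mathcal B$ if, for every system (2.1) and all $X_0,X_u\subseteq X$, the existence of admissible functions in $\mathcal B$ implies $\mathrm{Safe}(X_0,X_u)$.

A graph that is sound for $\mathcal B$ is sound for every subset of $\mathcal B$. Path-complete graphs are sound for all templates [5, Theorem 3.4].

**Problem 2.3.** For a fixed template, must a sound graph be path-complete? If not, can a sound graph certify a system that no path-complete graph certifies?

We call $v$ *active* at $x$ if $B_v(x)\le0$, and write $U(x)$ for the set of active nodes. Conditions (2.2) give
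$$
U(x)=\mathcal V\ \text{ on }X_0,\qquad U(x)=\varnothing\ \text{ on }X_u,\qquad \delta(U(x),\sigma)\subseteq U(f_\sigma(x)). \tag{2.3}
$$
Our soundness proofs use admissibility only through (2.3). They rest on the fact that a template limits which active sets can occur together.

## 3. Switching Sequences Required for Soundness

In this section, we answer the first question of Problem 2.3 for vector spaces.

**Theorem 3.1 (Required Switching Sequences).** *Let $\mathcal B$ be a vector space of dimension $d$, with $2\le d\le\infty$.*

1. *Every graph that is sound for $\mathcal B$ accepts all words of length less than $d$.*
2. *If $d<\infty$, some sound graph with $2^d$ nodes rejects the word $1\,2\cdots2\,1$ of length $d+1$.*
3. *If $d<\infty$ and $\boldsymbol\sigma$ is not eventually periodic with a period less than $d$, some sound graph rejects $\boldsymbol\sigma$.*
4. *If $\mathcal B=\mathcal P_{n,1}$, so that $d=n+1$, every sound graph accepts all sequences $uz^\omega$ with $|u|+|z|<d$.*

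By (1) and (2), path-completeness is necessary exactly when $d=\infty$. By (3) and (4), the sequences that are required by at least one finite-dimensional template are exactly the eventually periodic ones. For affine functions on $\mathbb R^n$, a periodic sequence is required if and only if its least period is at most $n$.

The main work lies in statement (3). We first construct a family of sound graphs, and then select one that rejects $\boldsymbol\sigma$.

### 3.1. Construction of Sound Graphs

In this subsection and the next, $d$ is finite.

**Lemma 3.2.** *Let $|J|=d$, and let the functions $B_I\in\mathcal B$, $I\subseteq J$, all be positive at a point $x_u$. Then there is an $i\in J$ such that no point $x$ satisfies*
$$
\{I\mid B_I(x)\le0\}=\{I\mid i\in I\}.
$$

*Proof.* Suppose that every $i$ has such a point $x_i$. Any $d+1$ linear functionals on $\mathcal B$ are dependent, so there is a nontrivial identity
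$$
c_uB(x_u)+\sum_{i\in J}c_iB(x_i)=0\qquad\forall B\in\mathcal B.
$$
After a change of sign, $c_u\ge0$ and at least one coefficient is positive. Take $B=B_I$ with $I=\{i\mid c_i\le0\}$. Every term is then nonnegative and at least one is positive, a contradiction. ∎

**Definition 3.3 (Graph Construction).** Let $w$ be a word of length $k$, and let $J\subseteq\{1,\dots,k-1\}$ have $d$ elements. The graph $\mathcal G(w,J)$ has three parts.

- The *memory nodes* are the words $z$ with $|z|<k$. If $z\sigma\ne w$, an edge labeled $\sigma$ leads from $z$ to the longest suffix of $z\sigma$ of length less than $k$.
- The *hubs* are the subsets $I\subseteq J$.
- For each memory node $z$, hub $I$ and $i\in I$, a path labeled $w[0,i)$ leads from $z$ to $I$. For each hub $I$ and $j\in J\setminus I$, a path labeled $w[j,k)$ leads from $I$ to the empty word. Each of these paths has its own interior nodes.

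No path within the memory nodes has label $w$. On the other hand, every word without the factor $w$ labels a path within the memory nodes that starts at the empty word.

A passage from the memory nodes through a hub and back reads a *spliced word*
$$
w[0,i)\,w[j,k),\qquad i,j\in J,\quad i\ne j.
$$
We say that a word $y$ is *placed at* $a\in\mathbb Z$ in $\boldsymbol\sigma$ if $y_l=\sigma_{a+l}$ whenever $0\le l<|y|$ and $a+l\ge0$. A placement is thus an occurrence that may begin before time $0$.

**Proposition 3.4.** *The graph $\mathcal G(w,J)$ is sound for $\mathcal B$. It rejects $\boldsymbol\sigma$ if some occurrence of $w$ in $\boldsymbol\sigma$ overlaps no placement of a spliced word.*

*Proof.* Consider admissible functions. We may assume $X_u\ne\varnothing$. Apply Lemma 3.2 to the functions at the hubs. It gives an $i\in J$ with the following property: whenever all hubs containing $i$ are active, some hub not containing $i$ is also active.

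Follow a trajectory from $X_0$, and suppose that the empty word is active at some time, as it is initially. If the remaining switching sequence avoids $w$, then by (2.3) some memory node is active at every later time. Otherwise the remaining sequence begins with $yw$, where $y$ avoids $w$. After $y$, some memory node is active. After $yw[0,i)$, all hubs containing $i$ are active, and therefore so is a hub not containing $i$. From that hub, $w[i,k)$ leads to the empty word.

Hence some node is active at each time during $yw$, and the empty word is active at its end. By induction the active set is never empty, so the trajectory avoids $X_u$.

For the second claim, take a path labeled $\boldsymbol\sigma$. During any occurrence of $w$, it uses an edge of a passage through a hub. This passage reads a spliced word, unless the path began inside it. In that case it reads a suffix of a spliced word, since $|J|\ge2$. Either way, a placement overlaps the occurrence. ∎

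### 3.2. Rejection of a Prescribed Sequence

**Lemma 3.5.** *Suppose that $\boldsymbol\sigma$ is not eventually periodic with a period less than $d$. Then $w$ and $J$ can be chosen so that some occurrence of $w$ in $\boldsymbol\sigma$ overlaps no placement of a spliced word.*

*Proof.* *Case 1: $\boldsymbol\sigma$ is eventually periodic.* Write a tail as $z^\omega$ with $p=|z|$ minimal, so that $p\ge d$. The word $z$ occurs in $z^\omega$ only at multiples of $p$, since any other occurrence would give a smaller period. Take $w=zzz$ and $J=\{p,\dots,p+d-1\}$.

A spliced word begins and ends with $z$, and its length $3p+i-j$ is not a multiple of $p$. It therefore does not occur in the tail. Spliced words are shorter than $4p$, so any occurrence of $w$ that starts at least $4p$ letters into the tail has the required property.

*Case 2: $\boldsymbol\sigma$ is not eventually periodic.* Put $h=29d$. Call $\boldsymbol\sigma[t,t+2h)$ the *window* at $t$, and call $t$ *rigid* if this window has no period less than $h$. Two occurrences of such a window start at least $h$ positions apart.

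There are infinitely many rigid times. Indeed, suppose that the windows at $t$ and $t+1$ have periods $p<h$ and $q<h$, respectively. Then
$$
\sigma_{t+2h}=\sigma_{t+2h-q}=\sigma_{t+2h-q-p}=\sigma_{t+2h-p},
$$
so the window at $t+1$ also has period $p$. If no time from $t$ on were rigid, the whole tail would have period $p$.

Choose rigid times $t_0\ge4h$ and $t_1\ge t_0+2h$. Let $t_2$ be the first rigid time with $t_2\ge t_1+3h$. Set $g=t_2-t_1$ and $w=\boldsymbol\sigma[t_1,t_2+2h)$, and let $\alpha$ and $\beta$ be the windows at $t_1$ and $t_2$.

For $i,j\in[2h,3h)$, the word $y=w[0,i)\,w[j,|w|)$ begins with $\alpha$ and ends with $\beta$. Suppose that $y$ is placed at $a$ and overlaps the chosen occurrence of $w$. Its final $\beta$ starts at
$$
b=a+g+i-j, \tag{3.1}
$$
and the overlap means that $a<t_2+2h$ and $b>t_1-2h$. We show that few pairs $(a,b)$ are possible.

First, $a\ge0$. Otherwise, since $t_0<b$, the window at $t_0$ lies in $y$ at offset $t_0-a>4h>i$. It therefore occurs in $w$ at offset $t_0-a+j-i$, which lies strictly between $3h$ and $g$. This gives a rigid time strictly between $t_1+3h$ and $t_2$, contrary to the choice of $t_2$. Thus $\alpha$ occurs at $a$ and $\beta$ occurs at $b$, and both times are rigid.

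Next, at least one of $a,b$ lies in $(t_1-2h,\,t_2+2h)$. Otherwise $b-a\ge g+4h$, contrary to (3.1). The rigid times in this interval belong to
$$
(t_1-2h,\,t_1+3h)\ \cup\ [t_2,\,t_2+2h).
$$
At most seven occurrences of $\alpha$, and at most seven of $\beta$, start in this set. Once one of $a,b$ is fixed, (3.1) confines the other to an open interval of length $2h$, which leaves at most two choices.

Hence, over all $i,j\in[2h,3h)$, there are at most $28$ pairs $(a,b)$, and at most $28$ values of $|i-j|$ allow an overlap. Choose $J\subseteq[2h,3h)$ greedily from the left, avoiding these differences. Each choice removes at most $29$ of the $h=29d$ candidates, so $d$ choices are possible. ∎

**Proof of Theorem 3.1.** Statement (3) follows from Proposition 3.4 and Lemma 3.5.

For (1), we adapt the counterexample of [5]. Let $\mathcal G$ reject a word $w$ of length $k<d$. Choose points $x_0,\dots,x_k$ whose evaluation functionals on $\mathcal B$ are independent. By interpolation, there are $B_v\in\mathcal B$ with $B_v(x_t)=0$ for $v\in\delta(\mathcal V,w[0,t))$ and $B_v(x_t)=1$ otherwise.

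On $X=\{x_0,\dots,x_k\}$, put $f_\sigma(x_t)=x_{t+1}$ if $t<k$ and $\sigma=w_t$, and $f_\sigma(x_t)=x_0$ otherwise. Then (2.2) holds for $X_0=\{x_0\}$ and $X_u=\{x_k\}$, while $w$ drives $x_0$ to $x_k$. So $\mathcal G$ is not sound.

For (2), let $\mathcal S_d$ be the graph whose nodes are the subsets of $\{1,\dots,d\}$ and whose edges are
$$
\begin{aligned}
&(I,1,I') &&\text{if } d\notin I\text{ and }1\in I',\\
&(I,\sigma,I'),\ \sigma\ne1, &&\text{if } (i\in I\iff i+1\in I')\text{ for all }1\le i<d.
\end{aligned} \tag{3.2}
$$
After a letter $1$ and $d-1$ letters $2$, every path is at a node containing $d$, where it cannot read $1$. So the stated word is rejected.

Put $W_i=\{I\mid i\in I\}$. For $\sigma\ne1$, the map $\delta(\cdot,\sigma)$ sends $W_i$ to $W_{i+1}$ when $i<d$, and it sends both $W_d$ and $\mathcal V$ to $\mathcal V$. Moreover, $\delta(U,1)$ is empty if $U\subseteq W_d$ and equals $W_1$ otherwise.

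Suppose that admissible functions exist and that a trajectory from $X_0$ reaches $X_u$. Write $U_t=U(x(t))$, and let $T$ be the first time with $\delta(U_T,\sigma_T)=\varnothing$. Then $U_T\ne\varnothing$, so $\sigma_T=1$ and $U_T\subseteq W_d$. Since $U_T\ne\mathcal V$, there is a last time $t<T$ with $\sigma_t=1$. The minimality of $T$ gives $U_{t+1}\supseteq W_1$.

It follows that $U_{t+i}\supseteq W_i$ for $1\le i\le\min(d,T-t)$, and that $U_T=\mathcal V$ if $T-t>d$. As $U_T\subseteq W_d$, we must have $T-t=d$. A node in $U_{t+i}\setminus W_i$ would lead to a node in $U_T\setminus W_d$. Therefore $U_{t+i}=W_i$ for all $1\le i\le d$, which contradicts Lemma 3.2.

For (4), let $\mathcal G$ reject $\boldsymbol\sigma=uz^\omega$, where $p=|u|+|z|\le n$. Put $i^+=i+1$ for $0\le i<p-1$, and $(p-1)^+=|u|$. Let $\ell_i(v)\le\infty$ be the supremum of the lengths of the prefixes of $\sigma_i\sigma_{i+1}\cdots$ that can be read from $v$. Then $M=\max_v\ell_0(v)$ is finite, and each edge $(v,\sigma_i,v')$ gives $\ell_i(v)\ge\ell_{i^+}(v')+1$.

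Number the coordinates from $0$, and let $X$ be the cone generated by $\mathbf e_0,\dots,\mathbf e_{p-1}$. Define linear dynamics and affine functions by
$$
f_\sigma(\mathbf e_i)=\begin{cases}\tfrac12\mathbf e_{i^+},&\sigma=\sigma_i,\\ 2^M\mathbf e_0,&\sigma\ne\sigma_i,\end{cases}
\qquad
B_v(x)=1-\sum_{i<p}2^{-\ell_i(v)}x[i],
$$
where $2^{-\infty}=0$. For each edge $(v,\sigma,v')$, the function $B_v-B_{v'}\circ f_\sigma$ is linear and is nonnegative at every generator of $X$. Hence (2.2) holds for $X_0=\{2^M\mathbf e_0\}$ and $X_u=\{x\in X\mid\sum_ix[i]<1\}$. Under $\boldsymbol\sigma$, the state reaches $X_u$ at time $M+1$. So $\mathcal G$ is not sound. ∎

## 4. Size of Sound Graphs

The graphs of Section 3 have at least $2^d$ nodes. For polynomial templates, far fewer nodes suffice if the rejected words are allowed to be long.

**Theorem 4.1 (Smallest Sound Graphs).** *Let $\nu(n,D)$ be the least number of nodes of a graph over $\Sigma$ that is sound for $\mathcal P_{n,D}$ and is not path-complete. For every $m\ge2$,*
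$$
n\lfloor\log_2(D+1)\rfloor\ <\ \nu(n,D)\ \le\ 4n\big(2\lceil\log_2D\rceil+9\big).
$$
*In particular, $n<\nu(n,2)\le44n$.*

For the upper bound, we show that it is enough to accept all words up to a certain length. We then construct a small graph that does so without being path-complete.

### 4.1. Sufficiency of Words of Bounded Length

We use Warren's theorem [14]: if $N\ge n$, then $N$ polynomials in $\mathcal P_{n,D}$ realize at most $(4\mathrm eDN/n)^n$ sign vectors in $\{-1,1\}^N$.

**Lemma 4.2.** *Let $\mathcal G$ have $N$ nodes. Suppose that any $N$ functions from $\mathcal B$ give at most $\Pi$ distinct active sets. If $\mathcal G$ accepts all words of length less than $\Pi$, then it is sound for $\mathcal B$. For $\mathcal B=\mathcal P_{n,D}$ and $N\ge n$, one may take $\Pi=(4\mathrm eDN/n)^n$.*

*Proof.* Given admissible functions, form an auxiliary graph whose nodes are the active sets. Draw an edge $(U,\sigma,U')$ whenever $\delta(U,\sigma)\subseteq U'$. By (2.3), an unsafe trajectory gives a path from $\mathcal V$ to $\varnothing$. A shortest such path has fewer than $\Pi$ edges. Since $\delta$ is monotone, its label $w$ satisfies $\delta(\mathcal V,w)=\varnothing$, contrary to the hypothesis.

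For the last claim, select one point for each active set. Choose $\eta>0$ smaller than every positive value of the $B_v$ at these points. The polynomials $B_v-\eta$ have distinct sign vectors in $\{-1,1\}^N$ at the selected points, so Warren's theorem applies. ∎

### 4.2. Construction from a Shift Register

Let $s\ge2$, let $\Sigma=\{1,2\}$, and read letters modulo $2$. Fix a primitive polynomial of degree $s$ over $\mathbb F_2$, with coefficients $c_0,\dots,c_s$. Such a polynomial exists for every $s$, and the recurrence $\sum_ic_iz_{t+i}=0$ runs through all $2^s-1$ nonzero blocks of length $s$ in a single cycle [15]. Call a word $z_0\cdots z_s$ *faulty* if $\sum_ic_iz_i=1$.

**Definition 4.3.** The graph $\mathcal H_s$ has nodes $a_0,\dots,a_{2s-1}$ and $b_{i,p}$, where $1\le i\le s$ and $p\in\mathbb F_2$. Its edges are:

- $(a_i,1,a_{i+1})$ for $i<2s-1$;
- $(a_i,2,a_0)$ for $i<s$, and $(a_i,2,a_s)$ for $i\ge s$;
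- $(a_i,\sigma,b_{1,c_0\sigma})$ for all $i$ and $\sigma$;
- $(b_{i,p},\sigma,b_{i+1,p+c_i\sigma})$ for $i<s$ and all $p$ and $\sigma$;
- $(b_{s,0},1,a_0)$ and $(b_{s,1},2,a_0)$.

There are $4s$ nodes and $12s-3$ edges. Within the $a$-nodes, a word can be read if and only if it does not contain two disjoint blocks of $s$ ones, and in that case it can be read from $a_0$. The passages from any $a$-node through the $b$-nodes to $a_0$ read exactly the faulty words.

**Proposition 4.4.** *The graph $\mathcal H_s$ accepts every word of length at most $2^s$, and it is not path-complete.*

*Proof.* Take a word of length at most $2^s$. By repeatedly cutting out the leftmost faulty factor, write it as $y_1g_1y_2g_2\cdots y_l$, where each $g_i$ is faulty and no $y_i$ has a faulty factor. Each $y_i$ obeys the recurrence. Two blocks of $s$ ones in $y_i$ would start at least $2^s-1$ positions apart, which forces $|y_i|\ge2^s-1+s>2^s$. So $y_i$ can be read from $a_0$ within the $a$-nodes, and $g_i$ then leads back to $a_0$.

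Now consider a nonzero infinite solution of the recurrence. It has no faulty factor, so a path with this label would eventually stay within the $a$-nodes. This is impossible, because the solution contains infinitely many blocks of $s$ ones. ∎

**Proof of Theorem 4.1.** Put $L=\lceil\log_2D\rceil$, $\alpha=2L+9$ and $s=\alpha n$. If $m>2$, give each additional letter the same edges in $\mathcal H_s$ as the letter $2$. Since $D\le2^L$ and $\alpha\le9\cdot2^L$, we have for $N=4s$
$$
4\mathrm eDN/n=16\mathrm eD\alpha\le396\cdot4^L<2^\alpha.
$$
By Lemma 4.2 and Proposition 4.4, $\mathcal H_s$ is sound and is not path-complete. This proves the upper bound.

For the lower bound, put $q=\lfloor\log_2(D+1)\rfloor$. Let $\mathcal G$ have at most $nq$ nodes and reject a word $w$. A point of $\{0,\dots,2^q-1\}^n$ has $nq$ binary digits. By interpolation in one coordinate, each digit agrees on this grid with a polynomial of degree at most $2^q-1\le D$. Assign a distinct digit $B_v$ to each node $v$.

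For each $U\subseteq\mathcal V$, choose a grid point $x_U$ at which $B_v=0$ for $v\in U$ and $B_v=1$ for $v\notin U$. On the set of these points, define $f_\sigma(x_U)=x_{\delta(U,\sigma)}$. Then (2.2) holds for $X_0=\{x_{\mathcal V}\}$ and $X_u=\{x_\varnothing\}$, while $w$ leads from $X_0$ to $X_u$. So $\mathcal G$ is not sound. ∎

**Remark 4.5.** If $m\ge n+1$, then $\nu(n,1)=n+1$. Indeed, Ryzhikov [13, Theorem 4] gives a graph with $n+1$ nodes and $n+1$ letters whose shortest rejected word has length $2^{n+1}-1$. Further letters can duplicate an existing one. Since $n+1$ hyperplanes cut $\mathbb R^n$ into at most $2^{n+1}-1$ regions, the perturbation used in Lemma 4.2 shows that the lemma applies with $\Pi=2^{n+1}-1$.

## 5. Comparison with Path-Complete Barrier Functions

It is still conceivable that every certificate on a sound graph can be replaced by one on a larger path-complete graph. We now show that this fails for quadratic functions, which answers the second question of Problem 2.3.

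**Theorem 5.1 (Conservatism of Path-Completeness).** *Let $m=2$ and $n\ge3000$. There exist a graph $\hat{\mathcal H}$ with fewer than $144n$ nodes, origin-symmetric polytopes $X_0\subseteq C\subset\mathbb R^n$, and a nonempty open set $\Omega$ of matrix pairs $(A_1,A_2)$ with $\|A_\sigma\|<1$, with the following properties. For every system $f_\sigma(x)=A_\sigma x$ from $\Omega$, with $X=\mathbb R^n$ and $X_u=\mathbb R^n\setminus C$:*

1. *The graph $\hat{\mathcal H}$ is sound for $\mathcal P_{n,2}$, and it has admissible functions of the form $x^\top Px-1$ with $P\succ0$.*
2. *No path-complete graph has admissible functions in $\mathcal P_{n,2}$.*

The idea is to represent the $4s$ nodes of $\mathcal H_s$ by off-diagonal coefficients of quadratic forms in $O(\sqrt s)$ variables. The specification will force the coefficients of any quadratic certificate to follow the edges of $\mathcal H_s$. They cannot do so along a rejected word.

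### 5.1. Construction of the Graph, System and Specification

Put $s=12n$ and write $\mathcal H_s=(\mathcal V,\mathcal E)$. The nodes of $\hat{\mathcal H}$ are the edges of $\mathcal H_s$. There is an edge $(e,\sigma,e')$ in $\hat{\mathcal H}$ when $e$ has label $\sigma$ and ends where $e'$ begins.

Divide $\mathcal V$ into four classes: $\{a_i\mid i<s\}$, $\{a_i\mid i\ge s\}$, $\{b_{s,1}\}$, and the remaining nodes. By Definition 4.3, every predecessor set
$$
\mathrm{Pre}(v',\sigma)=\{v\mid(v,\sigma,v')\in\mathcal E\}
$$
is empty, a singleton, or a union of classes.

Give a class with $c$ nodes its own set of $\lceil\sqrt{2c}\,\rceil+1$ indices. Assign to each of its nodes $v$ a distinct two-element subset $\{i,j\}$ of these indices. The total number $r$ of indices is at most $5\sqrt s+10$, so
$$
3r\le52\sqrt n+30\le n .
$$
For $y\in\mathbb R^r$, put $\varphi_v(y)=y[i]\,y[j]$.

Let $T$ be a predecessor set or $\mathcal V$ itself, and let $y_T\in\{0,1\}^r$ indicate the indices used by the nodes of $T$. The choice of classes gives
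$$
\varphi_v(y_T)=1\ \text{ for }v\in T,\qquad\varphi_v(y_T)=0\ \text{ for }v\notin T. \tag{5.1}
$$

Let $\iota_0,\iota_1,\iota_2:\mathbb R^r\to\mathbb R^n$ be the embeddings onto three disjoint blocks of coordinates, and write $x^{(l)}=\iota_l^\top x$. For $0<\varepsilon<1$ and $e=(v,\sigma,v')\in\mathcal E$, define
$$
F_e(x)=\varphi_v(x^{(0)})+\varphi_{v'}(x^{(\sigma)}),\qquad Q_e(x)=\|x\|^2+\varepsilon F_e(x).
$$
Since $|F_e(x)|\le\frac12\|x\|^2$, we have $\frac12\|x\|^2\le Q_e(x)\le\frac32\|x\|^2$.

Let $K$ be the intersection of the ellipsoids $\{Q_e\le1\}$, and let $L$ be the convex hull of their union. Choose origin-symmetric polytopes with
$$
(1-\varepsilon^2)K\subseteq X_0\subseteq K,\qquad L\subseteq C\subseteq(1+\varepsilon^2)L. \tag{5.2}
$$
Finally, put $\bar A_\sigma=\iota_0\iota_\sigma^\top$ and
$$
\Omega_\varepsilon=\big\{(A_1,A_2)\ \big|\ \|A_\sigma-(1-\varepsilon^2)\bar A_\sigma\|<\varepsilon^2/2\ \text{ for }\sigma=1,2\big\}.
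$$
This set is open and nonempty, and its members satisfy $\|A_\sigma\|<1$.

### 5.2. Existence and Nonexistence of Admissible Functions

**Proposition 5.2.** *The graph $\hat{\mathcal H}$ is sound for $\mathcal P_{n,2}$. The functions $B_e=Q_e-1$ are admissible for it, for every system from $\Omega_\varepsilon$.*

*Proof.* If $\mathcal H_s$ accepts $w\sigma$, then $\hat{\mathcal H}$ accepts $w$. So $\hat{\mathcal H}$ accepts all words of length less than $2^s$. It has $N=144n-3$ nodes, and
$$
(8\mathrm eN/n)^n\le(1152\,\mathrm e)^n<2^{12n}=2^s.
$$
Soundness follows from Lemma 4.2.

The first two conditions in (2.2) follow from (5.2). Let $(e,\sigma,e')$ be an edge of $\hat{\mathcal H}$, with $e=(v,\sigma,v')$. Since $e'$ begins at $v'$,
$$
Q_{e'}(\bar A_\sigma x)=\|x^{(\sigma)}\|^2+\varepsilon\varphi_{v'}(x^{(\sigma)})\le Q_e(x),
$$
where we used $\|x^{(0)}\|^2+\varepsilon\varphi_v(x^{(0)})\ge0$. The triangle inequality for the norm $\sqrt{Q_{e'}}$ now gives
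$$
\sqrt{Q_{e'}(A_\sigma x)}\le\Big(1-\varepsilon^2+\tfrac{\sqrt3}{2}\varepsilon^2\Big)\sqrt{Q_e(x)}\le\sqrt{Q_e(x)}.\qquad∎
$$

Fix a word $w$, of length $k$, that $\mathcal H_s$ rejects. Neither $w$ nor the forms $F_e$ depend on $\varepsilon$.

**Lemma 5.3.** *There are no quadratic forms $\Phi_0,\dots,\Phi_k$ on $\mathbb R^n$ such that, for all $x\in\mathbb R^n$ and $y\in\mathbb R^r$,*
$$
\min_eF_e(x)\le\Phi_t(x)\le\max_eF_e(x),\qquad 0\le t\le k, \tag{5.3}
$$
$$
\Phi_{t+1}(\iota_0y)\le\Phi_t(\iota_{w_t}y),\qquad 0\le t<k. \tag{5.4}
$$

*Proof.* Suppose that such forms exist, and put $\psi_t(y)=\Phi_t(\iota_0y)$. Every $F_e$ vanishes at the canonical basis vectors, so by (5.3) every $\Phi_t$ has zero diagonal. The right side of (5.4) minus the left side is therefore a positive semidefinite form with zero diagonal. Hence it vanishes:
$$
\psi_{t+1}(y)=\Phi_t(\iota_{w_t}y). \tag{5.5}
$$

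The coefficient of $y[i]\,y[j]$ in $\psi_t$ is $\psi_t(\mathbf e_i+\mathbf e_j)$. By (5.3), it is nonnegative, and it is zero unless $\{i,j\}$ is assigned to a node. Also, (5.1) and (5.3) give $\psi_t(y_{\mathcal V})=1$. Therefore
$$
\psi_t=\sum_{v\in\mathcal V}\pi_t(v)\,\varphi_v
$$
for a probability vector $\pi_t$.

Fix $t<k$ and a node $v'$ with indices $\{i,j\}$. Put $T=\mathrm{Pre}(v',w_t)$ and
$$
x_\pm=\pm\iota_0y_T+\iota_{w_t}(\mathbf e_i-\mathbf e_j).
$$
For any edge $e$, the first term of $F_e(x_\pm)$ is $1$ if $e$ begins in $T$, and $0$ otherwise. The second term is $-1$ if $e$ has label $w_t$ and ends at $v'$, and $0$ otherwise. An edge with label $w_t$ that ends at $v'$ begins in $T$. So $F_e(x_\pm)\ge0$ for all $e$. By (5.3), (5.5) and (5.1),
$$
0\le\frac{\Phi_t(x_+)+\Phi_t(x_-)}2=\psi_t(y_T)+\psi_{t+1}(\mathbf e_i-\mathbf e_j)=\sum_{v\in T}\pi_t(v)-\pi_{t+1}(v').
$$
It follows that $\operatorname{supp}\pi_{t+1}\subseteq\delta(\operatorname{supp}\pi_t,w_t)$. Then $\operatorname{supp}\pi_k\subseteq\delta(\mathcal V,w)=\varnothing$, which is impossible for a probability vector. ∎

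**Proof of Theorem 5.1.** By Proposition 5.2, statement (1) holds for every $\varepsilon$. We show that (2) holds with $\Omega=\Omega_\varepsilon$ for all sufficiently small $\varepsilon$. Suppose instead that, along a sequence $\varepsilon\to0$, some system from $\Omega_\varepsilon$ has admissible functions in $\mathcal P_{n,2}$ on some path-complete graph. Both the system and the graph may depend on $\varepsilon$.

We first normalize these functions. The dynamics are linear and the sets are symmetric, so replacing each $B(x)$ by $(B(x)+B(-x))/2$ preserves (2.2). Each function is then a quadratic form plus a constant. Evaluation at $x=0$ shows that the constants do not increase along edges.

If the graph has $M$ nodes, take a path labeled $w^M$. The constant decreases at most $M-1$ times along this path, so it has a single value $c$ throughout one copy of $w$. We have $c\le0$ because $0\in X_0$. If $c=0$, the forms would be nonpositive on the neighborhood $X_0$ of the origin, and hence everywhere. This contradicts positivity on $X_u$.

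Dividing by $-c$, we obtain quadratic forms $R_0,\dots,R_k$ with
$$
R_t\le1\ \text{ on }X_0,\qquad R_t>1\ \text{ outside }C,\qquad R_{t+1}(A_{w_t}x)\le R_t(x). \tag{5.6}
$$

Next, we estimate these forms on the unit sphere. Let $\|x\|=1$, and write $\underline F=\min_eF_e(x)$ and $\overline F=\max_eF_e(x)$. All error terms below have absolute constants. By (5.2), the point $(1-\varepsilon^2)(1+\varepsilon\overline F)^{-1/2}x$ lies in $X_0$. Hence
$$
R_t(x)\le1+\varepsilon\overline F+O(\varepsilon^2).
$$
Identify $Q_e$ with its matrix. If $Q_e(\xi)\le1$, the Cauchy–Schwarz inequality gives
$$
(x^\top\xi)^2\le x^\top Q_e^{-1}x\le1-\varepsilon\underline F+\varepsilon^2 .
$$
The resulting bound on $(x^\top\xi)^2$ extends to all $\xi\in L$ by convexity. So $\lambda x\notin C$ whenever $\lambda^2>(1+\varepsilon^2)^2(1-\varepsilon\underline F+\varepsilon^2)$. By (5.6),
$$
R_t(x)\ge1+\varepsilon\underline F-O(\varepsilon^2).
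$$

The $k+1$ forms $(R_t-\|\cdot\|^2)/\varepsilon$ are therefore bounded. Along a subsequence, they converge to forms $\Phi_t$ that satisfy (5.3). For a unit vector $y$, we have $A_{w_t}\iota_{w_t}y=\iota_0y+O(\varepsilon^2)$. The last inequality in (5.6) thus gives
$$
R_{t+1}(\iota_0y)\le R_t(\iota_{w_t}y)+O(\varepsilon^2).
$$
Subtracting $1$, dividing by $\varepsilon$ and passing to the limit yields (5.4). This contradicts Lemma 5.3. ∎

## 6. Case Studies

### 6.1. Planar Nonlinear Systems

The two-car platoon in [5] has two modes and is analyzed with quadratic polynomials in two variables, so $d=6$. By Theorem 3.1, a graph that is sound for this template accepts every word of length at most $5$. The graph $\mathcal S_6$ from (3.2) has $64$ nodes and rejects the word $1222221$. Nevertheless, quadratic functions that are admissible for $\mathcal S_6$ prove the safety of any planar system under all switching sequences, including those that contain this word.

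### 6.2. Stability of Switched Linear Systems

The quadratic forms on $\mathbb R^n$ and the constants span a space of dimension $d=n(n+1)/2+1$. Suppose that matrices $P_I\succ0$ satisfy
$$
A_\sigma^\top P_{I'}A_\sigma\prec P_I\qquad\text{for every edge }(I,\sigma,I')\text{ of }\mathcal S_d. \tag{6.1}
$$
We claim that the linear system is then exponentially stable under arbitrary switching.

Indeed, (6.1) still holds for the matrices $\gamma A_\sigma$, for some $\gamma>1$. Let $X_0$ be the intersection of the ellipsoids $\{x^\top P_Ix\le1\}$, and let $X_u$ be the complement of their union. The functions $x^\top P_Ix-1$ are admissible for the scaled system. By soundness, all products of the matrices $\gamma A_\sigma$ map a neighborhood of the origin into one bounded set. Products of $t$ matrices $A_\sigma$ therefore have norm $O(\gamma^{-t})$.

For example, $\mathcal S_7$ gives a valid stability test for $3\times3$ matrices, although it rejects the word $12222221$. The counterexample that [9] associates with this word has dimension $9$.

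## 7. Conclusion and Discussion

For a fixed finite-dimensional template, a graph can prove safety along switching sequences that it does not accept. Among such templates, only eventually periodic sequences can be indispensable. For polynomial templates, soundness and path-completeness first differ at $\Theta(n\log(D+1))$ nodes. For quadratics in dimension at least $3000$, sound graphs certify strictly more linear systems than path-complete graphs do.

Theorem 5.1 is a separation result rather than a practical design method. Its systems are close to nilpotent, its dimension bound has not been optimized, and its proof gives no explicit value of $\varepsilon$. We do not know the smallest dimension in which the separation occurs.

Our soundness results hold for arbitrary dynamics. The counterexamples behind Theorem 3.1(1) and the lower bound in Theorem 4.1 use this freedom, since they have finite state sets. If soundness is required only for linear systems on all of $\mathbb R^n$ with positive definite quadratic forms, then $44n$ nodes still suffice, but we have no matching lower bound. It would be interesting to know whether $O(\log n)$ nodes suffice there. That would show that the dimension of the counterexamples in [5] must, within this class, be exponential in the number of nodes in the worst case.
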